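\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Sharp limits for singular value estimation in reduced-rank regression with sequentially chosen predictors\par}
\bigskip
\textbf{Abstract}
\end{center}

\begin{quotation}
We study reduced-rank regression with standard Gaussian noise when the numbers of observations $N$, predictors $p$ and responses $r$ are comparable. For Gaussian predictors, Kargin's estimators of the singular values are consistent above a constant threshold. We determine how much can be gained by choosing the predictors, at the same total squared length. For bounded rank, the threshold falls to the order $N^{-1/4}$ and no further. For a rank-one matrix whose singular value $\theta$ is at least $t$ and at most $2t$, with $t$ known and $N^{-1/4}\ll t\ll1$, the minimax relative error over all sequential designs is
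\[
\min\{\exp(N^2t^4/4r),\,Nt^2\}^{-1/2+o(1)}.
\]
Designs chosen in advance cannot improve on the order $(N^2t^4/r)^{-1/2}$. Estimation of the right singular vector has an all-or-nothing transition at $Nt^2=\sqrt{2r\log r}$. Finally, for known rank, fixed distinct singular values and $\lim N/p>1$, we construct asymptotically Gaussian estimators with variance $(4N+2N^2\theta^2/p)^{-1}$, and we show that this variance is locally minimax among all designs and estimators.
\end{quotation}

\section{Introduction}

The subject of this paper is the regression
\begin{equation}
Y=XA+U,\qquad A=\sum_{j=1}^s\theta_ju_jv_j^*, \label{model}
\end{equation}
in which $X$ is $N$-by-$p$, $Y$ is $N$-by-$r$, the systems $\{u_j\}$ and $\{v_j\}$ are orthonormal, and $U$ has independent standard Gaussian entries. Row by row, it reads $y_i=A^*x_i+\epsilon_i$. The model goes back to Anderson (1951) \cite{And} and Izenman (1975) \cite{Ize}. We work in the following regime.

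\medskip
\textbf{Assumption A1.} \textit{The limits $1+\lambda=\lim N/p\in[1,\infty)$ and $\mu=\lim N/r\in(0,\infty)$ exist as $N\to\infty$.}
\medskip

Rank selection in high dimension was studied by Bunea, She and Wegkamp (2011) \cite{BSW}. Kargin (2015) \cite{Kar}, building on Benaych-Georges and Nadakuditi (2012) \cite{BGN}, treated the singular values when $X$ has i.i.d.\ standard Gaussian entries. He obtained estimators that are consistent above a positive constant threshold, and a central limit theorem for one of them in the rank-one case.

For such designs a constant threshold is to be expected of any method. Onatski, Moreira and Hallin (2013) \cite{OMH} and El Alaoui and Jordan (2018) \cite{EJ} proved that weak spikes in white noise cannot be detected consistently. Zhang and Mondelli (2024) \cite{ZM} found the threshold for recovering a rank-one matrix in correlated noise, which is the form that the least squares estimator has given $X$. Above the threshold, optimal inference from eigenvalues in related models was developed by Dharmawansa, Johnstone and Onatski (2014) \cite{DJO}.

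In a regression experiment, however, the predictors may be under our control. A \emph{sequential design} is a rule that selects $x_i$ as a measurable function of $y_1,\ldots,y_{i-1}$ and of an independent random seed, subject to
\begin{equation}
\sum_{i=1}^N|x_i|^2\le Np. \label{budget}
\end{equation}
Up to a factor $1+o(1)$, this is what the Gaussian design spends. We call a design \emph{fixed} if $X$ depends on the seed only. Our lower bounds use nothing but (\ref{budget}), and the designs that we construct satisfy $|x_i|^2\le p$ for every $i$.

We ask how far Kargin's results can be improved over all designs and all estimators. How small a singular value can be detected? How accurately can it be estimated? What is the least variance in the central limit theorem?

The main result answers the second question in the rank-one case. With a fixed design, the Fisher information about $\log\theta$ is at most of order $1+N^2\theta^4/r$. With feedback it can grow \emph{exponentially} in $N^2\theta^4/r$, and the best constant in the exponent is $1/4$.

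The closest earlier work that we know is by Wagenmaker et al.\ (2024) \cite{Wag}. In the same observation model they mix isotropic inputs with inputs along estimated singular vectors, guided by a Frobenius error bound for a nuclear norm estimator. Our designs use the same two kinds of input. Their iterative step is a damped form of the noisy power method \cite{HP}. In contrast to the two-sided schemes used for channel estimation \cite{JY}, new measurements are available from one side of $A$ only.

Lower bounds for adaptive measurements were proved by Arias-Castro, Cand\`es and Davenport (2013) \cite{ACD} for sparse vectors, by Simchowitz, El Alaoui and Recht (2018) \cite{SER} for exact matrix-vector products, by Kacham and Woodruff (2023) \cite{KW} for the number of rounds in matrix sensing, and by Rajaraman, Han, Jiao and Ramchandran (2023) \cite{RHJR} for ridge bandits. From the last three papers we take the idea of bounding the growth of information recursively. Their bounds concern other problems and hold up to constant or logarithmic factors. To obtain an exact constant, we show that the budget which sets the rate of growth cannot also be spent on the growth itself. To our knowledge, the exponential rate, the threshold $\sqrt{2r\log r}$ and the efficiency bound are new.

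Section \ref{results} states the results and Section \ref{proofs} proves them. Section \ref{conclusion} concludes. Two lemmas about distributions on the sphere are proved in Appendix \ref{appendix}.

\section{Major results}\label{results}

Throughout, $t=t_N>0$ is the scale of the signal, and
\[
S\df Nt^2 .
\]
Designs and estimators may depend on $t$. The letter $C$ denotes constants that may change from line to line.

All our designs use the following operation. For some $n\le p$, draw a uniformly distributed $p$-by-$n$ matrix $O$ with orthonormal columns. To \emph{probe $z\in\R^n$ with length $\ell$} means to use the predictor $x=\sqrt p\,Oz/|z|$ in $\ell$ observations and to divide the sum of the responses by $\sqrt\ell$. The result is $\sqrt\ell\,A^*x$ plus a fresh standard Gaussian vector.

\subsection{Tests of the null hypothesis and rank selection}

\begin{theorem}\label{thm_detect}
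Suppose that Assumption A1 holds and $s\ge1$ is fixed.

(i) Let $S/\sqrt r\to\infty$. There are a fixed design and estimators such that $\bP(\widehat s=\operatorname{rank}A)\to1$ and $\widehat\theta_j/\theta_j\to1$ in probability for $j\le\operatorname{rank}A$. The convergence is uniform over matrices of rank at most $s$ whose nonzero singular values are at least $t$.

(ii) Let $S/\sqrt r$ be bounded. For every sequential design and every test of $A=0$ against the rank-one matrices with singular value $t$, the sum of the size and the maximal type II error is bounded away from zero. If $S/\sqrt r\to0$, the lower limit of this sum is at least $1$.
\end{theorem}

Thus the threshold is of order $r^{1/4}N^{-1/2}\asymp N^{-1/4}$, and feedback does not change its order.

\subsection{Estimation of singular values}

\subsubsection{A bound for all sequential designs}

Let $\pi_t$ be the distribution of
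\[
A=t\,p^{-1/2}gv^*,
\]
where $g$ is standard Gaussian in $\R^p$ and $v$ is independent and uniform on the unit sphere of $\R^r$. For a given design, let $\overline\bP_t$ be the law of the data when $A\sim\pi_t$. Let $I(t)$ be the Fisher information of this family with respect to $\log t$, and let
\[
\Lambda(t)\df\E\|XA\|_F^2,\qquad A\sim\pi_t .
\]

\begin{theorem}\label{thm_key}
For every $\eps>0$ there is a constant $C_\eps$ such that, for all $N,p\ge1$, $r\ge2$, $t>0$ and every sequential design,
\begin{align}
\Lambda(t)&\le C_\eps S\exp\Big((1+\eps)\frac{S^2}{4r}\Big), \label{energy}\\
I(t)&\le\min\Big\{C_\eps\exp\Big((1+\eps)\frac{S^2}{4r}\Big),\ 4S\Big\}. \label{fisher}
\end{align}
For a fixed design, $\Lambda(t)\le S$ and $I(t)\le C(1+S^2/r)$, where $C$ is an absolute constant.
\end{theorem}

\subsubsection{The optimal accuracy for a weak signal}

Let $\mathcal B(t)$ be the set of rank-one matrices $\theta uv^*$ with $t\le\theta\le2t$, and put
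\[
k_N\df\min\big\{\exp(S^2/4r),\ S\big\}.
\]

\begin{theorem}\label{thm_rate}
Suppose that Assumption A1 holds, $t\to0$ and $S/\sqrt r\to\infty$. Fix $\eps\in(0,1)$.

(i) There are a sequential design and an estimator such that
\[
\sup_{A\in\mathcal B(t)}\bP\big(|\widehat\theta/\theta-1|>k_N^{-(1-\eps)/2}\big)\to0 .
\]

(ii) Let $\delta_N=k_N^{-(1+\eps)/2}$. For every sequential design and every estimator,
\[
\liminf_{N\to\infty}\sup_{A\in\mathcal B(t)}\bP\big(|\widehat\theta/\theta-1|>\delta_N\big)\ge\frac12 .
\]

(iii) For fixed designs, the conclusion of (ii) holds for every $\delta_N=o(\sqrt r/S)$.
\end{theorem}

\begin{theorem}\label{thm_vector}
Suppose that Assumption A1 holds and $S/\sqrt{2r\log r}\to\tau\in(0,\infty)$.

(i) If $\tau>1$, there are a sequential design and a unit vector estimator $\widehat v$ with $\inf_{A\in\mathcal B(t)}\E\ip{\widehat v}{v}^2\to1$.

(ii) If $\tau<1$, this infimum tends to $0$ for every sequential design and every unit vector estimator.

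For fixed designs, the conclusion of (ii) holds under Assumption A1 whenever $t\to0$.
\end{theorem}

One algorithm gives both positive results. Fix a small $\eta>0$ and an integer $q\ge1/\eta$ such that $n\df\lfloor N/(2q+3)\rfloor\le p$ for large $N$. Put
\[
\kappa=\frac{t^4(qn)^2}{r},\qquad
T=\big\lfloor\eta^{-1}\min\{\kappa,4\log r\}\big\rfloor,\qquad
\ell=\lfloor qn/T\rfloor .
\]

1. Probe each coordinate vector of $\R^n$ with length $q$. Store the results as the rows of an $n$-by-$r$ matrix $G$.

2. Probe the first coordinate vector with length $n$, and call the result $w_0$.

3. For $j=0,\ldots,T-1$, probe $Gw_j$ with length $\ell$. If the result is $\widetilde y_j$, set $w_{j+1}=\sqrt{1-\eta}\,w_j+\sqrt\eta\,\widetilde y_j$. Let $\overline w=w_T/|w_T|$.

4. Probe each coordinate vector once more, with length $1$, to obtain a matrix $G'$. Probe $z=G'\overline w$ with length $n$, and call the result $y$. Set
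\begin{equation}
\widehat\theta^{\,2}=\left|\frac{|z|\,(|y|^2-r)}{n^{3/2}\ip{y}{\overline w}}\right|,\qquad
\widehat v=\frac y{|y|}. \label{estimator}
\end{equation}

At most $(2q+3)n\le N$ observations are used.

\medskip
\textbf{Remarks:} 1. If $S\sim\tau\sqrt{2r\log r}$ with $0<\tau\le1$, the optimal relative error is $r^{-\tau^2/4+o(1)}$. No fixed design improves on the order $(\log r)^{-1/2}$.

2. The constant $1/4$ has a simple meaning. If a part $S_0$ of $S$ is spent in Step 1 and a part $S_1$ in Step 3, then $\ip{w_j}{v}^2$ grows by about $\exp(S_0S_1/r)$. An equal division is best. Theorem \ref{thm_key} shows that no other use of the data gives a larger exponent.

\subsubsection{CLT and the least possible variance}

We now turn to singular values of order one, the setting of \cite{Kar}. Write $\theta_j(A)$ for the $j$-th singular value of $A$.

\begin{theorem}\label{thm_clt}
Suppose that Assumption A1 holds with $\lambda>0$, and that the rank $s$ is fixed and known. Let $\theta_1>\cdots>\theta_s>0$ and
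\[
\omega_j^2\df\frac1{4+2(1+\lambda)\theta_j^2}.
\]

(i) There are a sequential design and estimators, not depending on the $\theta_j$, with the following property. Along every sequence of rank-$s$ matrices with $\theta_j(A)\to\theta_j$ for $j\le s$, the variables $\sqrt N(\widehat\theta_j-\theta_j(A))/\omega_j$ converge jointly to independent standard Gaussian variables.

(ii) For every sequential design, every estimator and every $j\le s$,
\[
\lim_{M\to\infty}\liminf_{N\to\infty}\sup_A\ \E\min\big\{N(\widehat\theta_j-\theta_j(A))^2,\,4M^2\big\}\ge\omega_j^2,
\]
where the supremum is over rank-$s$ matrices with $\max_i|\theta_i(A)-\theta_i|\le M/\sqrt N$.
\end{theorem}

\textbf{Remark:} This theorem has no threshold, and the variance does not depend on $\mu$. Under the Gaussian design the Fisher information about $\theta_j$ is only $N$ even when all singular vectors are known. Feedback therefore reduces the variance by a factor greater than four relative to that oracle.

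\section{Proofs of the main results}\label{proofs}

\subsection{Notation and basic tools}

For the upper bounds, let $H=\sqrt p\,O^*[u_1,\ldots,u_s]$, $\Theta=\operatorname{diag}(\theta_j(A))$ and $V=[v_1,\ldots,v_s]$. The matrix $H$ is distributed as the first $n$ rows of $\Xi(\Xi^*\Xi/p)^{-1/2}$, where $\Xi$ is a standard Gaussian $p$-by-$s$ matrix. Hence, as $n\to\infty$,
\begin{equation}
H^*H=n\big(I+O_P(n^{-1/2})\big), \label{haar}
\end{equation}
and the top $s$-by-$s$ block of $H$ converges in law to a standard Gaussian matrix. We argue along arbitrary sequences of admissible matrices $A$, which gives uniformity.

For the lower bounds, write $A=tp^{-1/2}gv^*$ and $a_i=tp^{-1/2}x_i$. Then
\[
y_i=\ip{a_i}{g}v+\epsilon_i,\qquad \sum_i|a_i|^2\le S .
\]
Let $\F_i$ be generated by the seed and $y_1,\ldots,y_i$, and let $\F=\F_N$. Define
\[
B=\sum_ia_ia_i^*,\quad W=\sum_ia_i\epsilon_i^*,\quad Z=\sum_ia_iy_i^*=Bgv^*+W,\quad L=g^*Bg .
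\]
Note that $L=\|XA\|_F^2$. For every sequential design, the likelihood ratio of $A$ against $0$ is
\begin{equation}
\exp(g^*Zv-L/2). \label{LR}
\end{equation}
Its average over uniform $v$ is $\exp(\varphi(|Z^*g|^2)-L/2)$, with $\varphi$ as in Appendix \ref{appendix}.

\begin{lemma}\label{lem_mart}
Let the $a_i$ be predictable with $\sum|a_i|^2\le S$. Given the past, let $\epsilon_i$ be standard Gaussian in a fixed space of dimension $r'\le r$. Then $M=WW^*-r'B$ satisfies $\E\|M\|_F^2\le6rS^2$ and $\E(\Tr M)^2\le6rS^2$.
\end{lemma}

\textbf{Proof:} Let $W_i$ be the partial sums of $W$ and let $\zeta_i=W_{i-1}\epsilon_i$. The matrix $M$ is the sum of the martingale differences
\[
a_i\zeta_i^*+\zeta_ia_i^*+(|\epsilon_i|^2-r')a_ia_i^* .
\]
The part that is odd in $\epsilon_i$ is uncorrelated with the even part. So the conditional second moment of the Frobenius norm, and also of the trace, is at most $4|a_i|^2\|W_{i-1}\|_F^2+2r|a_i|^4$. Since $\|W_i\|_F^2$ is a submartingale,
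\[
\E\sum_i|a_i|^2\|W_{i-1}\|_F^2\le\E\sum_i|a_i|^2\|W\|_F^2\le rS^2 .
\]
Also $\sum|a_i|^4\le S^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_detect}}

(i) Let $n\to\infty$ so slowly that $n\le\sqrt r$ and $n=o(S/\sqrt r)$. Probe each coordinate vector of $\R^n$ with length $\ell=\lfloor N/n\rfloor$. The results form the matrix $G=\sqrt\ell\,H\Theta V^*+E$, where $E$ is standard Gaussian and $H,\Theta,V$ refer to the nonzero singular values. We have
\[
GG^*=(GV)(GV)^*+E(I-VV^*)E^* .
\]
The last term is a Wishart matrix and equals $rI+O_P(\sqrt{nr})$ in operator norm. By (\ref{haar}), the singular values of $GV$ are $\sqrt N\theta_j(1+o_P(1))+O_P(\sqrt n)$.

Let $l_j$ be the eigenvalues of $GG^*$ in decreasing order. By Weyl's inequalities, $l_j-r=N\theta_j^2(1+o_P(1))$ for $j\le\operatorname{rank}A$, and $l_j-r=O_P(\sqrt{nr})$ uniformly in the other $j$. Since $\sqrt{nr}\ll n\sqrt r\ll S$, we can take
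\[
\widehat s=\#\{j:l_j>r+n\sqrt r\},\qquad \widehat\theta_j^{\,2}=(l_j-r)_+/N .
\]

(ii) Let $g$ be uniform on the sphere of radius $\sqrt p$, let $v$ be independent and uniform, and let $\overline\bP$ be the resulting law of the data. Take expectations under the null law $\bP_0$, with $g$ independent of the data. Then $Z=W$ and $\E|W^*g|^2=r\E L$. Jensen's inequality and Lemma \ref{lem_vmf}(a) give
\[
\KL(\bP_0\|\overline\bP)\le\E\Big[\frac L2-\varphi(|W^*g|^2)\Big]
\le\frac{\E|W^*g|^4}{4r^3}\le\frac{3\E\|W\|_F^4}{4r^3}\le\frac{CS^2}r .
\]
The last step uses $\|W\|_F^2\le rS+\Tr M$ and Lemma \ref{lem_mart}. The sum of the errors of any test is at least $\max\{e^{-\KL}/2,\,1-\sqrt{\KL/2}\}$; see \cite[Chapter 2]{Tsy}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_key}}

Here $A\sim\pi_t$ and $\Lambda=\Lambda(t)=\E L$. We measure what has been learned about $g$ by
\[
\Sigma_i\df\E[gg^*|\F_i],\qquad D_i\df\Tr\psi(\Sigma_i),\qquad\psi(x)=x-1-\log x\ge0 .
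\]
The index $N$ is omitted. We will use the elementary inequalities
\begin{equation}
x\le2\psi(x)+2,\quad x\le(1+\eps)\psi(x)+C_\eps,\quad (x-1)^2\le2\max\{x,1\}\psi(x). \label{psi}
\end{equation}

By (\ref{LR}), the posterior density of $g$ is proportional to $e^{-\Phi}$, where
\[
\Phi(g)=\tfrac12|g|^2+\tfrac12g^*Bg-\varphi(|Z^*g|^2).
\]
It is smooth and has Gaussian tails, which justifies the integrations by parts below.

Given $g$ and $\F$, the vector $v$ has the law $\nu_w$ of Appendix \ref{appendix} with $w=Z^*g$. Let $m=|\E[v|g,\F]|^2\in[0,1]$ and $\widehat w=w/|w|$. Then $\nabla^2\Phi=I+B-Z\Cov(\nu_w)Z^*$, and Lemma \ref{lem_vmf}(c) gives
\begin{equation}
\nabla^2\Phi-I\preceq mB+(1-m)\Big(B-\frac{ZZ^*}r\Big)+\frac{8m}rZ\widehat w\widehat w^*Z^* . \label{hess}
\end{equation}
Define also
\[
\Gamma\df B-\frac1rZ(I-vv^*)Z^*\succeq B-\frac{ZZ^*}r .
\]

\begin{lemma}\label{lem_mom}
Both $\E\|\Gamma\|_F^2$ and $\E(\Tr\Gamma)^2$ are at most $14S^2/r$. Moreover,
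\[
\E m\le\frac\Lambda r,\qquad
\frac1r\E\big[m\|Z\|_F^2\big]\le\frac{3S\Lambda}r+\frac{CS}{\sqrt r}.
\]
\end{lemma}

\textbf{Proof:} Condition on $(g,v)$ and apply Lemma \ref{lem_mart} to the projections of the $\epsilon_i$ on $v^\perp$. Since $Z(I-vv^*)=W(I-vv^*)$, we get $\Gamma=(B-M)/r$, and the first claim follows.

By Lemma \ref{lem_vmf}(d) and $\E g^*Wv=0$,
\[
\frac r2\E m\le\E\big[g^*Zv-\varphi(|w|^2)\big]=\frac\Lambda2-\E\Big[\varphi(|w|^2)-\frac L2\Big].
\]
The last expectation is an average over $g$ of Kullback--Leibler divergences from $\bP_0$, so it is nonnegative.

Finally, $\|Z\|_F^2=|Zv|^2+r\Tr B-r\Tr\Gamma$ and $|Zv|^2\le2SL+2|Wv|^2$, where $\E|Wv|^2\le S$. Use $\E m\le\Lambda/r$ for the term $r\Tr B$, and $m\le1$ for the others. \hfill$\square$

\medskip
We now divide the budget into two parts. Fix $\eps\in(0,1/2]$ and let
\[
K=2+2\eps^{-1}\big(1+\log(1/\eps)\big).
\]
Define decreasing orthogonal projections $P_i$ in $\R^p$ as follows. Let $P_0=I$, and let $P_{i-1}-P_i$ be the spectral projection of $P_{i-1}\Sigma_iP_{i-1}$ for the interval $(K,\infty)$. Then $P_i$ is $\F_i$-measurable and
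\begin{equation}
P_i\Sigma_iP_i\preceq KI . \label{light}
\end{equation}
Put
\[
o_i=|P_{i-1}a_i|^2,\qquad e_i=|a_i|^2-o_i,\qquad d=p-\Tr P_N .
\]
Thus $e_i$ is the budget spent on directions in which $g$ has been found to be large, and $o_i$ is the rest.

Few directions are removed. Indeed,
\[
\E\big[|(P_{i-1}-P_i)g|^2\,\big|\,\F_i\big]\ge K\Tr(P_{i-1}-P_i).
\]
Also, $\Tr(I-P_N)\Sigma$ is at most the sum of the $d$ largest eigenvalues of $\Sigma$. Summing over $i$ and using (\ref{psi}), we find
\begin{equation}
K\,\E d\le\E|g-P_Ng|^2\le2\E D+2\E d . \label{count}
\end{equation}

The next lemma is the central step. Up to a small error, only the part $\sum o_i$ of the budget multiplies $\Lambda$.

\begin{lemma}\label{lem_static}
If $\sum_io_i\le S_0$ almost surely, for a constant $S_0$, then
\[
\E D\le\frac{S_0+49\eps S}{(1-\eps)r}\,\Lambda+C_\eps\Big(1+\frac{S^2}r\Big).
\]
\end{lemma}

\textbf{Proof:} Let $J=\E[\nabla^2\Phi|\F]$. Integration by parts shows that the conditional second moment matrix of $(g,\nabla\Phi)$ is $\left(\begin{smallmatrix}\Sigma&I\\I&J\end{smallmatrix}\right)$. Hence $J\succeq\Sigma^{-1}$. Since $\E\Tr\Sigma=p$,
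\[
\E D=-\E\log\det\Sigma\le\E\log\det J .
\]
This is finite because $J\preceq I+B$.

Enlarge the kernel of $P_N$ by the leading $\lceil1/\eps\rceil$ left singular vectors of $Z$, or by all of them if there are fewer. Let $P$ be the projection on the orthogonal complement of the enlarged space, and let $d'=p-\Tr P\le d+\lceil1/\eps\rceil$. Then
\[
\Tr PB\le\sum_i|P_{i-1}a_i|^2\le S_0,\qquad\|PZ\|^2\le\eps\|Z\|_F^2 .
\]
Set $R=P+\eps(I-P)$, an $\F$-measurable matrix. Applying $\log x\le x-1$ to the eigenvalues of $R^{1/2}JR^{1/2}$ and using $\Tr R\le p$, we obtain
\[
\log\det J\le d'\log(1/\eps)+\Tr R(J-I).
\]
To bound the last term, we multiply (\ref{hess}) by $R$ and take the trace. We have
\begin{align*}
\Tr RB&\le S_0+\eps S,\\
\Tr R\Big(B-\frac{ZZ^*}r\Big)&\le\Tr R\Gamma\le|\Tr\Gamma|+\sqrt{d'}\,\|\Gamma\|_F\le|\Tr\Gamma|+d'+\|\Gamma\|_F^2,\\
\widehat w^*Z^*RZ\widehat w&\le2\eps\|Z\|_F^2 .
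\end{align*}
Taking expectations and using Lemma \ref{lem_mom},
\[
\E D\le\frac{S_0+49\eps S}r\Lambda+\big(1+\log(1/\eps)\big)\E d+C_\eps\Big(1+\frac{S^2}r\Big).
\]
By (\ref{count}), $\E d\le2\E D/(K-2)$. So the middle term is at most $\eps\E D$, and it can be moved to the left side. \hfill$\square$

\medskip
\textbf{Proof of (\ref{energy}).} By (\ref{light}) and (\ref{psi}),
\begin{equation}
a_i^*\Sigma_{i-1}a_i\le\Big(\sqrt{\|\Sigma_{i-1}\|e_i}+\sqrt{Ko_i}\Big)^2
\le(1+\eps)^2D_{i-1}e_i+C_\eps|a_i|^2 . \label{step}
\end{equation}
The division of the budget is random, so we treat its possible values separately. For an integer $j$ with $0\le j\le1/\eps$, put $S_0=(1-j\eps)S$ and $S_1=(j+1)\eps S$. For $0\le x\le S_1$, let $\iota(x)$ be the largest $l\in\{0,\ldots,N\}$ such that
\[
\sum_{i\le l}e_i\le x\quad\text{and}\quad\sum_{i\le l}o_i\le S_0 .
\]
Define $f_j(x)=\E\sum_{i\le\iota(x)}\ip{a_i}{g}^2$. This function is nondecreasing and bounded by $pS$.

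The event $\{\iota(x)\ge i\}$ belongs to $\F_{i-1}$. Therefore, replacing $x_i$ by $0$ for $i>\iota(x)$ gives another sequential design. Its posterior and its projections do not change after time $\iota(x)$. Lemma \ref{lem_static}, applied to this design, gives
\[
\E D_{\iota(x)}\le\frac{S_0+49\eps S}{(1-\eps)r}f_j(x)+C_\eps\Big(1+\frac{S^2}r\Big).
\]
If $i\le\iota(x)$ and $\sum_{l<i}e_l\le x'<\sum_{l\le i}e_l$, then $\iota(x')=i-1$. Hence (\ref{step}) implies
\[
f_j(x)=\E\sum_{i\le\iota(x)}a_i^*\Sigma_{i-1}a_i\le C_\eps S+(1+\eps)^2\int_0^x\E D_{\iota(x')}\,dx' .
\]
We combine the last two displays by Gronwall's inequality. Since $S_0+S_1=(1+\eps)S$, we have $(S_0+49\eps S)S_1\le(1+50\eps)^2S^2/4$, and so
\[
f_j(S_1)\le C_\eps S\Big(1+\frac{S^2}r\Big)\exp\Big(\frac{(1+\eps)^2(1+50\eps)^2}{1-\eps}\cdot\frac{S^2}{4r}\Big).
\]
For each realization, some $j$ satisfies $j\eps S\le\sum_ie_i\le(j+1)\eps S$. For this $j$ we have $\sum_io_i\le S_0$, and thus $\iota(S_1)=N$. Consequently $\Lambda\le\sum_jf_j((j+1)\eps S)$. We absorb the factor $1+S^2/r$ into the exponential and rename $\eps$. This proves (\ref{energy}).

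\medskip
It remains to pass from $\Lambda$ to the Fisher information.

\begin{lemma}\label{lem_fisher}
$I(t)\le4S$, and $I(t)\le C(1+S^2/r+S\Lambda/r)$ with an absolute constant $C$.
\end{lemma}

\textbf{Proof:} The derivative in $\log t$ of the log-density of $tp^{-1/2}g$ is $|g|^2-p$. Hence
\[
I(t)=\E\big(\E[\,|g|^2-p\,|\F]\big)^2=2p-\E\Var(|g|^2\,|\F).
\]
Given $v$ and $\F$, the vector $g$ is Gaussian with covariance $(I+B)^{-1}$. By Jensen's inequality,
\begin{equation}
\Var(|g|^2\,|\,v,\F)\ge2\Tr(I+B)^{-2}\ge2p\,(1+\Tr B/p)^{-2}. \label{oracle}
\end{equation}
Thus $I(t)\le2p[1-(1+S/p)^{-2}]\le4S$.

For the second bound take $\eps=1/2$, so that $K$ is an absolute constant. Write $P=P_N$ and $\Delta=1+S^2/r+S\Lambda/r$. Lemma \ref{lem_static} with $S_0=S$ and (\ref{count}) show that $\E D$, $\E d$ and $\E|g-Pg|^2$ are at most $C\Delta$.

Let $\chi=\ip{Pg}{\nabla\Phi}-\Tr P$. For smooth $f$ which, together with its gradient, has polynomial growth, integration by parts gives $\E[f\chi|\F]=\E[\ip{\nabla f}{Pg}|\F]$. The choices $f=1$, $f=|g|^2$ and $f=\chi$ yield
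\[
\E[\chi|\F]=0,\quad\E[|g|^2\chi]=2\E|Pg|^2,\quad\E\chi^2=\E\big[\Tr P+g^*P\,\nabla^2\Phi\,Pg\big].
\]
Therefore
\begin{equation}
I(t)\le\E(|g|^2-p-\chi)^2=3\E|g-Pg|^2-\E d+\E\big[g^*P(\nabla^2\Phi-I)Pg\big]. \label{stein}
\end{equation}
By (\ref{hess}), $\nabla^2\Phi-I\preceq(B-ZZ^*/r)+9mZZ^*/r$. We bound the two contributions to (\ref{stein}) in turn.

Given $\F$, the first has expectation
\[
\Tr\big[P\Sigma P(B-ZZ^*/r)\big]\le\Tr[P\Sigma P\,\Gamma]\le|\Tr\Gamma|+\|\Gamma\|_F^2+\|P\Sigma P-I\|_F^2 .
\]
Let $b_l$ be an orthonormal eigenbasis of $P\Sigma P$ on the range of $P$. The eigenvalues $b_l^*\Sigma b_l$ are at most $K$, and $\psi(b_l^*\Sigma b_l)\le b_l^*\psi(\Sigma)b_l$ by convexity. By (\ref{psi}), $\|P\Sigma P-I\|_F^2\le d+2KD$. So the first contribution is at most $C\Delta$.

For the second we use Lemma \ref{lem_bingham}. By (\ref{LR}), the posterior density of $v$ is proportional to $\exp(v^*Z^*(I+B)^{-1}Zv/2)$. Given $\F$, the vector $g$ is the sum of $(I+B)^{-1}Zv$ and an independent centered Gaussian vector. Hence
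\begin{equation}
\E[Q^2|\F]\le C\,(\E[Q|\F])^2 \label{reverse}
\end{equation}
for every nonnegative quadratic form $Q$ in $g$ with $\F$-measurable coefficients.

Take first $Q=|Z^*g|^2/r^2$. By (\ref{reverse}) and the Paley--Zygmund inequality, $Q\ge\E[Q|\F]/2$ with conditional probability bounded below by an absolute constant. Lemma \ref{lem_vmf}(b) then gives
\[
(\E[m^2|\F])^{1/2}\le C\min\{1,\E[Q|\F]\}\le C'\,\E[m|\F].
\]
Now take $Q=|Z^*Pg|^2$. The Cauchy--Schwarz inequality, (\ref{reverse}) and (\ref{light}) imply
\[
\E\big[m|Z^*Pg|^2\,\big|\F\big]\le C\,\E[m|\F]\,\Tr(Z^*P\Sigma PZ)\le CK\,\E[m|\F]\,\|Z\|_F^2 .
\]
By Lemma \ref{lem_mom}, the second contribution is also at most $C\Delta$. \hfill$\square$

\medskip
Lemma \ref{lem_fisher} and (\ref{energy}) give (\ref{fisher}). For a fixed design, $B$ is independent of $g$, so $\Lambda=\E\Tr B\le S$. Lemma \ref{lem_fisher} then gives the last claim of Theorem \ref{thm_key}. \hfill$\square$

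\subsection{Proofs of Theorems \ref{thm_rate} and \ref{thm_vector}}

\subsubsection*{Lower bounds}
Fix a small $\eta>0$. Under $\pi_{t'}$, the singular value is $t'(1+O_P(p^{-1/2}))$. Thus $\pi_{t'}(\mathcal B(t))\to1$ for $t'\in[(1+\eta)t,(1+2\eta)t]$.

By Theorem \ref{thm_key}, $I(t')\le I_N$ on this interval, where for small $\eta$ we may take
\[
I_N=C\min\big\{\exp\big((1+\eps/2)S^2/4r\big),\,S\big\}.
\]
For a fixed design we take $I_N=CS^2/r$ instead. In parts (ii) and (iii) of Theorem \ref{thm_rate} alike, $I_N\to\infty$, $I_N=o(p)$ and $I_N\delta_N^2\to0$. Choose $h_N$ with
\[
\max\{p^{-1/2},\delta_N\}\ll h_N\ll I_N^{-1/2},
\]
and let $t_0=(1+\eta)t$, $t_1=t_0e^{h_N}$. Integrating the score, we see that the total variation distance between $\overline\bP_{t_0}$ and $\overline\bP_{t_1}$ is at most $h_N\sqrt{I_N}/2\to0$.

Outside an event of probability $o(1)$, comparing $\widehat\theta$ with $\sqrt{t_0t_1}$ identifies the prior whenever $|\widehat\theta/\theta-1|\le\delta_N$. Hence the probabilities of the opposite inequality under the two priors have sum at least $1-o(1)$. This proves Theorem \ref{thm_rate}(ii) and (iii).

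Next, under $\pi_{t_0}$ the joint law of $(g,v)$ and the data has divergence $\Lambda(t_0)/2$ from the product of the prior and $\bP_0$, by (\ref{LR}). Under the product law, $\E\exp(r\ip{\widehat v}{v}^2/4)\le\sqrt2$, because the even moments of a coordinate of $\sqrt r\,v$ are at most the Gaussian ones. The variational formula for the divergence gives
\[
\E\ip{\widehat v}{v}^2\le\frac{2\Lambda(t_0)+2}r .
\]
If $\tau<1$ and $\eta$ is small, then $\Lambda(t_0)\le Sr^{(1+\eta)^5\tau^2/2+o(1)}=o(r)$ by (\ref{energy}). For a fixed design with $t\to0$, we have $\Lambda(t_0)\le Nt_0^2=o(r)$. This proves the negative claims of Theorem \ref{thm_vector}.

\subsubsection*{Upper bounds}
We analyze the algorithm of Section \ref{results}. Note that
\begin{equation}
\kappa=\big(1-O(\eta)\big)\frac{S^2}{4r}\to\infty,\qquad T=O(\log r),\qquad
\frac{t^4\ell qn}r\ge(1-o(1))\eta . \label{tuning}
\end{equation}
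Let $h=\sqrt p\,O^*u$. Then $G=\sqrt q\,\theta hv^*+E$ with $E$ standard Gaussian. Write $w_j=\alpha_jv+\xi_j$ with $\xi_j\perp v$.

The signal in every probe is parallel to $v$. Therefore $\xi_j$ is a linear combination, with deterministic coefficients, of the noise in Steps 2 and 3. It is standard Gaussian in $v^\perp$ and independent of $(h,E)$. The coordinate along $v$ satisfies
\begin{equation}
\alpha_{j+1}=\sqrt{1-\eta}\,\alpha_j+\sqrt\eta\Big(\sqrt\ell\,\theta\frac{\ip{h}{Gw_j}}{|Gw_j|}+\zeta_j\Big), \label{recursion}
\end{equation}
where the $\zeta_j$ are standard Gaussian.

Let $\rho=1+\eta/2-8\eta^2>1$ and $b_j=\min\{\rho^jr^{1/4},\eta\sqrt r\}$. With probability tending to one, the following inequalities hold for all relevant $j\le T$:
\begin{gather*}
|\alpha_0|\ge b_0,\qquad\ip{h}{Gv}\ge(1-\eta)\sqrt q\,\theta n,\qquad|Gv|\le2\sqrt n,\\
|\xi_j|\le2\sqrt r,\qquad|E\xi_j|\le(1+\eta)\sqrt{nr},\\
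|\ip{h}{E\xi_j}|\le\eta\sqrt q\,\theta nb_j,\qquad|\zeta_j|\le\eta^{3/2}b_j .
\end{gather*}
The first line follows from (\ref{haar}), from $\alpha_0=\sqrt n\,\theta h_1+O_P(1)$ with $h_1$ asymptotically Gaussian, and from $r^{1/4}\ll\sqrt n\,\theta\ll\sqrt n$. The second follows from chi-square tail bounds. For the third, $\E\ip{h}{E\xi_j}^2\le nr$. So by Chebyshev's inequality its failure probability is at most
\[
C_\eta\sum_{j\le T}\Big(\frac rS+1\Big)b_j^{-2}\le C_\eta\frac{\sqrt r+T}S\to0 .
\]

Assume these inequalities. Take $\alpha_0>0$, the other case being symmetric. If $\alpha_j\ge b_j$, then $Gw_j=\alpha_jGv+E\xi_j$ satisfies
\[
\frac{\ip{h}{Gw_j}}{|Gw_j|}\ge\frac{(1-2\eta)\sqrt q\,\theta n\,\alpha_j}{(1+\eta)\sqrt{nr}+2\sqrt n\,\alpha_j}
\ge(1-5\eta)\,\theta\sqrt{\frac{qn}r}\,b_j .
\]
Here we used that the middle expression increases in $\alpha_j$ and that $b_j\le\eta\sqrt r$. By (\ref{tuning}), (\ref{recursion}) and $\theta\ge t$, for large $N$,
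\[
\alpha_{j+1}\ge\big(\sqrt{1-\eta}+\eta(1-6\eta)-\eta^2\big)b_j\ge\rho b_j\ge b_{j+1}.
\]
Hence $\alpha_T\ge b_T$, and $c\df\ip{\overline w}{v}$ satisfies $c^2\ge b_T^2/(5r)$. Since $2\log\rho=\eta-O(\eta^2)$ and $\sqrt r\ll S\ll r$, we conclude that with probability tending to one
\begin{equation}
k\df Sc^2\ge C_\eta^{-1}\min\Big\{\exp\Big((1-C\eta)\frac{S^2}{4r}\Big),\,S\Big\}, \label{gain}
\end{equation}
where $C$ is absolute. Also $k\le S=o(n)$.

In Step 4, $z=\theta ch+\xi'$ with a fresh standard Gaussian vector $\xi'$. By (\ref{haar}),
\[
\ip{h}{z}=\theta cn\big(1+O_P(k^{-1/2})\big),\qquad|z|^2=n(1+o_P(1)).
\]
Further, $y=\gamma v+\epsilon'$ with fresh noise $\epsilon'$ and $\gamma=\sqrt n\,\theta\ip{h}{z}/|z|$. Thus $\gamma^2\asymp Sk$ and $\gamma c\asymp k$ with probability tending to one, and
\begin{align*}
|y|^2-r&=\gamma^2+O_P(|\gamma|+\sqrt r)=\gamma^2\big(1+O_P(k^{-1/2})\big),\\
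\ip{y}{\overline w}&=\gamma c\big(1+O_P(k^{-1})\big).
\end{align*}
The unknown overlap $c$ cancels in (\ref{estimator}), and we obtain $\widehat\theta^{\,2}=\theta^2(1+O_P(k^{-1/2}))$. Together with (\ref{gain}) for small $\eta$, this proves Theorem \ref{thm_rate}(i).

If $\tau>1$ and $\eta$ is small, (\ref{gain}) gives $k\ge\sqrt r$. Then $\gamma^2/r\to\infty$ in probability, so $\ip{\widehat v}{v}^2\to1$. This proves Theorem \ref{thm_vector}(i). \hfill$\square$

\subsection{Proof of Theorem \ref{thm_clt}}

(i) We first find the span of $V$ from $o(N)$ observations. Let $n_0=\lfloor N^{0.9}\rfloor$, and use a frame $O$ with $n_0$ columns. Probing each coordinate vector with length $1$ gives $G=H\Theta V^*+E$. Probing the first $s$ coordinate vectors with length $n_0$ gives the columns of
\[
Y_0=\sqrt{n_0}\,V\Theta H_0^*+E_0,
\]
where $H_0$ is the top block of $H$ and $H_0^{-1}=O_P(1)$.

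The matrix $Y_0$ is independent of $E$ and has norm $O_P(\sqrt r)$. So the columns of $GY_0$ have norm $O_P(\sqrt{n_0r})$, and $H^*EY_0=O_P(\sqrt{n_0r})$. It follows that
\[
H^*GY_0=n_0^{3/2}\big(\Theta^2H_0^*+o_P(1)\big).
\]
Probe each column of $GY_0$ with length $n_0$. The results form a matrix $Y_1=VF+E_1$, where $F$ is $s$-by-$s$,
\[
\|F^{-1}\|=O_P(\sqrt r\,n_0^{-3/2})=O_P(N^{-0.85}),\qquad\|E_1\|=O_P(\sqrt N).
\]
Let the columns of $\widehat V$ be an orthonormal basis of the range of $Y_1$. The principal angles between $\widehat V$ and $V$ are $O_P(N^{-0.35})$. Hence, for $\beta=A\widehat V$, the eigenvalues of $\beta^*\beta$ are $\theta_j(A)^2+O_P(N^{-0.7})$.

Next let $n=N-(3s+1)n_0$. Since $\lambda>0$, we have $n\ge p$ for large $N$. Use $n$ predictors of squared length $p$ with $\sum x_ix_i^*=nI$. They exist because, by the Schur--Horn theorem, there is an $n$-by-$n$ projection of rank $p$ with constant diagonal. Multiplying the least squares estimator from these observations by $\widehat V$ gives
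\[
\widehat\beta=\beta+\xi,
\]
where $\xi$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and is independent of $\beta$.

Finally, use each column of $\widehat\beta$, rescaled to length $\sqrt p$, as the predictor in $n_0$ observations. The columns have norm $O_P(1)$. So the mean responses, multiplied by $\widehat V^*$ and rescaled, give a statistic
\[
Q=\beta^*\widehat\beta+O_P\big((n_0p)^{-1/2}\big).
\]
Define
\begin{align*}
Q'&\df\tfrac12(Q+Q^*)=\beta^*\beta+\tfrac12(\beta^*\xi+\xi^*\beta)+o_P(N^{-1/2}),\\
Q''&\df2Q'-\widehat\beta^*\widehat\beta+\tfrac pnI=\beta^*\beta+\tfrac pnI-\xi^*\xi+o_P(N^{-1/2}).
\end{align*}
Both are $O_P(N^{-1/2})$ perturbations of $\beta^*\beta$, whose eigenvalues have distinct limits. Let $f_j$ be the unit eigenvectors of $\beta^*\beta$. The ordered eigenvalues of $Q'$ and $Q''$ are then
\begin{align*}
l_j'&=\theta_j(A)^2+\ip{\beta f_j}{\xi f_j}+o_P(N^{-1/2}),\\
l_j''&=\theta_j(A)^2+\tfrac pn-|\xi f_j|^2+o_P(N^{-1/2}).
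\end{align*}
Given $\beta$, the $\xi f_j$ are independent isotropic Gaussian vectors, and the linear term involves only one coordinate of $\xi f_j$. Thus the $2s$ errors, multiplied by $\sqrt N$, converge to independent centered Gaussian variables. The variances are $\theta_j^2$ for $l_j'$ and $2/(1+\lambda)$ for $l_j''$.

We weight the two estimates by their estimated inverse variances:
\[
\widehat\theta_j^{\,2}=\left|\frac{2p\,l_j'+n\,l_j'\,l_j''}{2p+n\,l_j'}\right| .
\]
The limit variance of $\sqrt N(\widehat\theta_j^{\,2}-\theta_j(A)^2)$ is $(\theta_j^{-2}+(1+\lambda)/2)^{-1}=4\theta_j^2\omega_j^2$. The delta method completes the proof of (i).

\medskip
(ii) The argument is a variant of the van Trees inequality \cite{GL} with two test functions. Fix $v_j$ and all the other components of $A$, with singular values $\theta_i$ for $i\ne j$. Let the $j$-th component be $\beta v_j^*$, where $\beta$ lies in the orthogonal complement of the other $u_i$. This space has dimension $p'=p-s+1$. Take
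\[
\beta=\frac{tg}{\sqrt{p'}},\qquad\log t=\log\theta_j+\frac{M\zeta}{2\theta_j\sqrt N},
\]
where $g$ is standard Gaussian and $\zeta$ is independent of it, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The density of $\log t$ has Fisher information $I_0=4\pi^2\theta_j^2N/M^2$.

Given $t$ and the data, $g$ is Gaussian with covariance $(I+B)^{-1}$, where now $\Tr B\le t^2Np/p'$. Put $x=(1+\lambda)\theta_j^2$. As in (\ref{oracle}),
\[
2p'\ \ge\ \mathcal V\df\E\Var(|g|^2\,|\,t,\F)\ \ge\ 2p'(1+x+o(1))^{-2}.
\]

Let $\widetilde\theta$ be the projection of $\widehat\theta_j$ on the interval $[\theta_j-M/\sqrt N,\theta_j+M/\sqrt N]$, and let $\Psi=\widetilde\theta^{\,2}-|\beta|^2$. Let $\chi_1$ be the derivative in $\log t$ of the joint log-density of $(\log t,\beta)$. It equals $|g|^2-p'$ plus a centered function of $t$, and $\E\chi_1^2=2p'+I_0$. Given $\beta$, the data do not depend on $t$, so $\E\Psi\chi_1=0$.

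Let $\chi_2=|g|^2-\E[|g|^2\,|\,t,\F]$. Then
\[
\E\chi_2^2=\E\chi_1\chi_2=\mathcal V,\qquad\E\Psi\chi_2=-(1+o(1))\,\theta_j^2\mathcal V/p' .
\]
The Cauchy--Schwarz inequality for $\Psi$ and $\chi_2-\mathcal V\chi_1/(2p'+I_0)$ gives
\[
\E\Psi^2\ge(1+o(1))\frac{\theta_j^4}{p^2}\Big(\frac1{\mathcal V}-\frac1{2p'+I_0}\Big)^{-1}.
\]
Hence
\begin{equation}
\liminf_{N\to\infty}N\E\Psi^2\ge\frac{2(1+\lambda)\theta_j^4}{(1+x)^2-1+O(M^{-2})}=4\theta_j^2\omega_j^2-O(M^{-2}). \label{vt}
\end{equation}

If $|\beta|$ lies outside the interval above, then for large $N$ the variable $\Omega=\sqrt N\,\big||\beta|-t\big|$ is at least $M/3$, and $\sqrt N\,\big|\widetilde\theta-|\beta|\big|\le7\Omega$. The moments of $\Omega$ and $|\beta|$ are bounded for large $N$ by constants independent of $M$. So this event contributes $O(M^{-2})$ to $N\E\Psi^2$.

If $|\beta|$ lies in the interval, then for large $N$ the matrix $A$ is admissible, $|\beta|=\theta_j(A)$, and
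\[
N\Psi^2\le(4\theta_j^2+o(1))\min\big\{N(\widehat\theta_j-\theta_j(A))^2,4M^2\big\}.
\]
Now (ii) follows from (\ref{vt}) by letting $M\to\infty$. \hfill$\square$

\section{Conclusion}\label{conclusion}

The constant threshold found in \cite{Kar} is a consequence of the Gaussian design. With the same budget, a chosen design lowers it to the order $N^{-1/4}$, and no design lowers this order further. Above it, feedback improves the accuracy for a rank-one signal exponentially in $N^2\theta^4/r$. The right singular vector becomes estimable at $N\theta^2=\sqrt{2r\log r}$. For distinct singular values of order one and $\lambda>0$, the least asymptotic variance is explicit and does not involve the number of responses.

All these results assume Gaussian noise of known variance. The exact exponent has been proved only for rank one, and the design that attains it uses the scale $t$. For higher rank, several directions compete for the feedback budget, and we leave the corresponding constants open.

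\appendix

\section{Two families of distributions on the sphere}\label{appendix}

Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^r$, $r\ge2$. For $w\in\R^r$, define $\varphi$ and the von Mises--Fisher law $\nu_w$ by
\[
e^{\varphi(|w|^2)}=\int e^{\ip{w}{v}}\sigma(dv),\qquad\nu_w(dv)=e^{\ip{w}{v}-\varphi(|w|^2)}\sigma(dv).
\]

\begin{lemma}\label{lem_vmf}
Let $z=|w|^2$ and $\widehat w=w/|w|$ (any unit vector if $w=0$). Let $m$ be the squared length of the mean of $\nu_w$. Then

(a) $z/(2r)-z^2/(4r^3)\le\varphi(z)\le z/(2r)$;

(b) $\frac18\min\{1,z/r^2\}\le m\le\min\{1,z/r^2\}$;

(c) $r\Cov(\nu_w)\succeq(1-m)I-8m\,\widehat w\widehat w^*$;

(d) $\KL(\nu_w\|\sigma)\ge rm/2$.
\end{lemma}

\textbf{Proof:} The product formula for Bessel functions \cite[\S15.41]{Wat} gives
\[
e^{\varphi(z)}=\prod_{k\ge1}(1+z/j_k^2),
\]
where $j_k$ are the positive zeros of $J_{r/2-1}$. Hence $-\varphi''$ is positive and decreasing. A coordinate of $v$ has second moment $1/r$ and fourth moment $3/(r(r+2))$. So $\varphi'(0)=1/(2r)$ and $-\varphi''(0)=1/(2r^2(r+2))\le1/(2r^3)$. This proves (a).

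Put $\alpha=2\varphi'(z)$ and $\gamma=-4z\varphi''(z)\ge0$. The mean of $\nu_w$ is $\alpha w$, and its covariance is $\alpha I-\gamma\widehat w\widehat w^*$. Thus
\[
m=\alpha^2z,\qquad\frac1r-\frac z{r^3}\le\alpha\le\frac1r,\qquad\gamma\le\min\Big\{\frac{2z}{r^3},\alpha\Big\}.
\]
For $z\le r^2/2$ we get $m\ge z/(4r^2)$. The length of the mean increases with $|w|$, by convexity of the log-Laplace transform. So $m\ge1/8$ for $z\ge r^2/2$. This proves (b), and it shows that $\gamma\le8m/r$ in both ranges. The trace of the covariance is $1-m=r\alpha-\gamma$. Hence $\alpha\ge(1-m)/r$, which proves (c).

Finally, by the variational formula and (a), $\KL(\nu_w\|\sigma)\ge\ip{b}{\alpha w}-|b|^2/(2r)$ for every $b\in\R^r$. The choice $b=r\alpha w$ gives (d). \hfill$\square$

\medskip
The second lemma concerns the Bingham distributions.

\begin{lemma}\label{lem_bingham}
Let $v$ have density proportional to $\exp(v^*Mv/2)$ with respect to $\sigma$, where $M$ is any symmetric matrix. Let $g$ be the sum of a linear image of $v$ and an independent centered Gaussian vector. Then $\E Q^2\le C(\E Q)^2$ for every nonnegative quadratic form $Q$ in $g$, with an absolute constant $C$.
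\end{lemma}

\textbf{Proof:} We use two classical facts (see \cite{BGVV}). By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. By Borell's lemma, every linear form $l$ satisfies $\|l\|_{12}\le C\|l\|_1$ under every log-concave probability measure.

Diagonalize $M$, with its largest eigenvalue first. Write $v=(\pm\sqrt\zeta,w)$, where $w$ lies in the unit ball of $\R^{r-1}$, $\zeta=1-|w|^2$, and the sign is symmetric and independent of $w$. Let $\nu$ be the probability measure on the ball with density proportional to
\[
\exp\Big(-\frac12\sum_{j\ge2}(M_{11}-M_{jj})w_j^2\Big).
\]
It is log-concave. The law of $w$ has density $\varrho=\zeta^{-1/2}/\E_\nu\zeta^{-1/2}$ with respect to $\nu$.

The set $\{(w,x):|w|^2+x<1\}$ is convex. Hence $x\mapsto\nu(\zeta>x)$ is log-concave on $[0,1)$, and it decreases continuously from $1$ to $0$. Choose $x_0$ with $\nu(\zeta>x_0)=1/e$. Log-concavity gives
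\[
\nu(\zeta\le x)\le x/x_0\ \text{ for }x\le x_0,\qquad\nu(\zeta>x)\le e^{-x/x_0}\ \text{ for }x\ge x_0 .
\]
Also, each side of $x_0$ has probability at least $1/e$. It follows that $\E_\nu\zeta^a\asymp x_0^a$ for each $a>-1$, with constants depending on $a$ only. In particular,
\[
\E_\nu\varrho^{3/2}\le C,\qquad\E_\nu\varrho^{-1}\le C,\qquad\E\zeta^2\le C(\E\zeta)^2 .
\]
For a linear form $l$ in $w$, H\"older's inequality, Borell's lemma and the Cauchy--Schwarz inequality give
\[
\E l^4\le(\E_\nu\varrho^{3/2})^{2/3}(\E_\nu l^{12})^{1/3}\le C(\E_\nu|l|)^4\le C(\E_\nu\varrho^{-1})^2(\E l^2)^2 .
\]

A linear form in $g$ is the sum of three uncorrelated centered terms: a multiple of $\pm\sqrt\zeta$, a linear form in $w$, and a Gaussian variable. Each has $L^4$ norm at most a constant times its $L^2$ norm, so the same holds for the sum. Writing $Q$ as a sum of squares of linear forms and applying the triangle inequality in $L^2$ finishes the proof. \hfill$\square$

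\end{document}
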